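\documentclass{acmart}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\Op}[1]{\mathtt{#1}}
\newcommand{\XX}{\Op{X}}
\newcommand{\FF}{\Op{F}}
\newcommand{\GG}{\Op{G}}
\newcommand{\ooo}{\Op{ooo}}
\newcommand{\loss}{\Op{loss}}
\newcommand{\cor}{\Op{cor}}
\newcommand{\st}{\Op{st}}
\newcommand{\req}{\mathit{req}}
\newcommand{\ack}{\mathit{ack}}
\newcommand{\otto}{\leftrightarrow}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\tot}{\mathsf{tot}}
\newcommand{\enc}{\mathsf{enc}}

\begin{document}

\title{Deciding Optimal LTL Surrogates in Noisy Runtime Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A surrogate for an LTL property is a formula whose truth on the stream received over a noisy channel guarantees that the stream sent has the property. We show that, over any given finite set of atoms, it is decidable whether a weakest LTL surrogate exists, and that one can be computed when it does. The channel may be any mutation of the logic EDMon, that is, any regular expression with converse over loss, corruption, stutter and reordering. This includes unbounded reordering, which does not preserve regularity. The same result holds for the strongest LTL consequence of reports from several channels. It is also decidable whether the optimal three-valued monitor for a channel is finite-state. Once mutation modals may be nested, the existence of a strongest LTL consequence becomes undecidable.
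\end{abstract}

\maketitle

\section{Introduction}

In runtime verification, a monitor reads a stream of states and checks it against a specification, typically written in linear temporal logic (LTL). If the channel carrying the stream can lose, corrupt, repeat or reorder states, then the monitor is checking the wrong stream. One remedy, which leaves existing monitoring tools in place, is to give the monitor a different formula.

Ferguson, Logan and Standefer \cite{FLS} make this precise in their logic EDMon. There a channel is a \emph{mutation} $\mu$, a regular expression over the four kinds of noise, and $\langle\mu\rangle B$ says that the stream sent can arrive as one satisfying $B$. They call $B$ a \emph{surrogate} for $A$ if $\langle\mu\rangle B\to A$ is valid. Weaker surrogates miss fewer alarms, so one wants the weakest. EDMon always supplies it, as $[\mu^-]A$, but an LTL monitor cannot run that formula. The same authors show that reports from differently noisy channels can together imply more than they do separately. Their discussion raises two questions:
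\begin{itemize}
\item given $A$ and $\mu$, is there a weakest surrogate \emph{in LTL}, and what is it?
\item given reports $\langle\mu_1\rangle\phi_1,\dots,\langle\mu_n\rangle\phi_n$, is there a strongest LTL conclusion about the sender, and what is it?
\end{itemize}
We give an algorithm that answers both, for all LTL formulas and all mutations, over any given finite set of atoms.

The obstacle is unbounded reordering. Without it every mutation is a finite-state transduction, and classical automata theory applies. With it, the possible outputs of a channel form a language of a nondeterministic Parikh automaton, and for such automata regularity is undecidable. The nondeterminism cannot be removed: we exhibit a channel built from reordering and stutter alone whose impossible outputs encode the inequality $z\geq my$. Our proof rests on the fact that nonlinear constraints only ever arise in this direction, with a product bounded from above.

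\subsection{Comparison With Prior Work}

In \cite{FLS}, weakest LTL surrogates are found for boundedly many corruptions and properties of the form `a propositional condition holds at least $k$ times', and for their negations. One family of two-channel inferences is also given. A fuller treatment of surrogates is left for later work. The four basic mutations are those studied by Kauffman, Havelund and Fischmeister \cite{KHF}, who decide whether a property is immune to a mutation. Our questions concern what can be done when it is not.

Optimal finite-state monitors are constructed for lossy streams in \cite{KPD} and for delays and losses in \cite{KDH}. In those settings the noise can be handled by finite automata. Unbounded reordering is treated in \cite{BKZ}, but with timestamps that allow the monitor to restore the order.

On the language-theoretic side, Ginsburg and Spanier \cite{GSb} and Gohon \cite{Gohon} decide whether the commutative closure of a regular language is regular. This is the case $\mu=\ooo^*$ of our result on finite words. Regularity is undecidable for Parikh automata \cite{CFM11} and decidable for unambiguous ones \cite{CFM13}. Our languages need not be unambiguous, or even have a Parikh complement. We reduce to the case where they do, and then apply the separability theorem of Clemente, Czerwi\'nski, Lasota and Paperman \cite{CCLP}. We also borrow several standard devices: B\"uchi's use of Ramsey's theorem, the Euler-tour argument for Parikh images, comparison of orders of magnitude in a nonstandard model, and Greibach's method for undecidability \cite{Greibach}.

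\subsection{Contributions}

With a finite set of atoms given as part of the input, we show that
\begin{itemize}
\item for every positive Boolean combination of formulas $\langle\mu\rangle\phi$, the existence of a strongest LTL consequence is decidable, and the consequence is computable (Theorem~\ref{main});
\item the same holds for weakest LTL surrogates (Corollary~\ref{surrogates});
\item it is decidable whether the optimal three-valued monitor for an LTL formula over a mutation is finite-state (Corollary~\ref{monitors}); and
\item the first problem is undecidable for formulas with one mutation modal inside another (Theorem~\ref{nested}).
\end{itemize}
The main technical step is a decision procedure for monotone Presburger constraints on unboundedly many numbers with prescribed sums (Theorem~\ref{budget}). We obtain no complexity bound for it, and so none for the algorithms above.

\section{Syntax and Semantics}

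We first list the standard results we use, and then recall the part of EDMon that we need.

\subsection{Preliminaries}

Throughout, $S$ is a finite nonempty set of atoms and $\Sigma=2^S$ is the set of \emph{states}. \emph{Words} are finite and \emph{traces} are infinite. A \emph{block} is a maximal nonempty run of one state. The vector $\Psi(t)$ counts the occurrences of each letter in the word $t$, and $\beta(t)$ counts the blocks of each state. Vectors are ordered coordinatewise, and $[a,b]$ is the set of vectors between $a$ and $b$. All constructions in the following list are effective.

\begin{enumerate}[({F}1)]
\item Presburger arithmetic is decidable. Its definable sets are the Boolean combinations of linear inequalities and congruences, and also the finite unions of \emph{linear} sets $b+\NN v_1+\dots+\NN v_n$ with $b,v_i$ nonnegative \cite{GSa}. Suppose a Presburger set is upward or downward closed among the vectors of each fixed support. By Dickson's lemma it is then a \emph{threshold set}, that is, a Boolean combination of comparisons of coordinates with constants. Such a description can be found by search.
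\item A \emph{Parikh automaton} is a finite automaton with a Presburger condition on how often a run uses each transition. Parikh languages include the regular languages and the languages $\Psi^{-1}(C)$ with $C$ Presburger. They are closed under union, intersection and finite-state transductions, and their images under $\Psi$ are Presburger. Their universality is undecidable \cite{Ibarra,KR,CFM11}.
\item It is decidable whether two Parikh languages are separated by a regular language \cite[Corollary 13]{CCLP}.
\item Monadic second-order logic (MSO) defines exactly the regular languages, and equivalence up to a fixed quantifier rank is a congruence of finite index, also on words with marked positions \cite{Thomas}. For finitely many $\omega$-regular languages there is a morphism $h_0$ from $\Sigma^+$ onto a finite semigroup such that membership of $u_1u_2\cdots$ in each depends only on $h_0(u_1),h_0(u_2),\dots$. Two $\omega$-regular languages with the same ultimately periodic traces are equal \cite{PP}.
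\item LTL defines exactly the first-order definable sets of traces, and it is decidable whether an $\omega$-regular language is one of these \cite{DG}.
\end{enumerate}

\subsection{Mutations and Reports}

The atomic mutations are relations on words. Each either leaves a word alone or rewrites one factor, as follows, where $a$ and $b$ are any states:
\[
\loss: a\mapsto\varepsilon\qquad \cor: a\mapsto b\qquad \st: a\mapsto aa\qquad \ooo: ab\mapsto ba.
\]
\emph{Mutations} are built from these by union $\cup$, composition $;$ (left to right), converse $^-$ and reflexive transitive closure $^*$. We identify a mutation with its relation, written $s\sim_\mu t$, and put $\mu[N]=\{t: s\sim_\mu t\text{ for some }s\in N\}$. By induction, every mutation is reflexive, is preserved by letter-to-letter maps, and satisfies
\begin{equation}\label{concat}
\text{if } s\sim_\mu t \text{ then } sv\sim_\mu tv.
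\end{equation}

\emph{Positive formulas} are built from LTL formulas over $S$ using $\land$, $\lor$ and the modals $\langle\mu\rangle$. A \emph{report} is a positive formula in which no mutation modal lies in the scope of another. Formulas are evaluated at pairs consisting of a word $s$, already sent, and a trace $\sigma$, still to come:
\begin{itemize}
\item for $\phi$ in LTL, $s,\sigma\vDash\phi$ iff the trace $s\sigma$ satisfies $\phi$;
\item $s,\sigma\vDash\langle\mu\rangle A$ iff $t,\sigma\vDash A$ for some $t$ with $s\sim_\mu t$.
\end{itemize}
The connectives are classical, and validity is truth at all pairs. For positive $E$, let
\[
L(E)=\{s\sigma\in\Sigma^\omega : s,\sigma\vDash E\}.
\]
By (\ref{concat}), positive formulas are \emph{persistent}: if $s,v\sigma\vDash E$ then $sv,\sigma\vDash E$.

\subsection{Surrogates and Consequences}

A \emph{consequence} of a positive formula $E$ is an LTL formula $B$ over $S$ with $E\to B$ valid. Equivalently, $L(E)\subseteq L(B)$. It is \emph{strongest} if it implies every consequence. A \emph{$\mu$-surrogate} for an LTL formula $A$ is an LTL formula $B$ over $S$ with $\langle\mu\rangle B\to A$ valid. It is \emph{weakest} if every $\mu$-surrogate implies it.

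In \cite{FLS}, states may also contain atoms outside $S$. This does not affect which of these implications are valid, because both restriction of states to $S$ and inclusion of $\Sigma$ in a larger alphabet are letter-to-letter maps. So the role of $S$ is only to say which atoms $B$ may use.\footnote{Some such choice is needed. The strongest consequence of $\langle\st^-\rangle\XX\req$ is $\XX\req\lor(\XX\XX\req\land\bigwedge_{a\in S}(a\otto\XX a))$, and this gets strictly stronger with every atom added to $S$.}

\begin{lemma}\label{basic}
Let $E$ be positive and let $A$ and $B$ be LTL formulas.
\begin{enumerate}[(a)]
\item $B$ is a weakest $\mu$-surrogate for $A$ iff $\neg B$ is a strongest consequence of $\langle\mu^-\rangle\neg A$.
\item If $L(E)=L(B)$, then $B$ is a strongest consequence of $E$.
\item If $B$ is a strongest consequence of $E$, then $L(E)$ and $L(B)$ have the same ultimately periodic traces.
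\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $\langle\mu\rangle B\to A$ and $\langle\mu^-\rangle\neg A\to\neg B$ are each valid just if there are no $s\sim_\mu t$ and $\sigma$ with $s\sigma\notin L(A)$ and $t\sigma\in L(B)$. Part (b) is immediate. For (c), every singleton $\{uv^\omega\}$ is LTL-definable. If $uv^\omega\notin L(E)$, its complement is therefore defined by a consequence of $E$, and so $uv^\omega\notin L(B)$.
\end{proof}

\noindent\textit{Examples:} A finite permutation of a trace violates $\GG(\req\to\FF\ack)$ just if the trace has finitely many $\ack$-states and some state with $\req\land\neg\ack$. So the weakest $\ooo^*$-surrogate for this formula is $\GG\FF\ack\lor\GG(\req\to\ack)$. By contrast, $A=\FF(\req\otto\XX\req)$ has no weakest $\ooo^*$-surrogate. With $a=\{\req\}$ and $b=\emptyset$, the trace $a^ib^j(ab)^\omega$ is in $L(\langle\ooo^*\rangle\neg A)$ iff $j\in\{i,i+1\}$, and no $\omega$-regular language behaves this way.

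\section{The Structure of Mutations}

In this section we describe the languages $\mu[N]$ with $N$ regular. Membership will turn out to depend on some global counts and on the presence of a few blocks that are short enough.

\subsection{Chains}

The \emph{edits} are $\loss,\loss^-,\st,\st^-,\cor$ and $\ooo$. For a set $X$ of edits, write $X^*$ for the star of their union. We call $X^*$ \emph{coarse} if $X$ contains $\cor$ or $\ooo$ and $X\neq\{\ooo\}$. A \emph{chain} is a possibly empty composition of edits, coarse stars, and the stars $\ooo^*$, $\st^*$, $(\st^-)^*$, $\loss^*$ and $(\loss^-)^*$.

\begin{lemma}\label{chains}
Every mutation is, effectively, a finite union of chains.
\end{lemma}
\begin{proof}
Push converses inward, using the symmetry of $\cor$ and $\ooo$. Since all mutations are reflexive, a mutation $\mu$ contains every edit occurring in it. Hence $\mu^*=X^*$, where $X$ is the set of those edits.

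Suppose $X$ contains neither $\cor$ nor $\ooo$. As $\st^-\subseteq\loss$ and $\st\subseteq\loss^-$, the relation $X^*$ is either the star of one edit or one of
\begin{align*}
\{\st,\st^-\}^*&=(\st^-)^*;\st^*, & \{\loss,\st\}^*&=\loss^*;\st^*,\\
\{\loss^-,\st^-\}^*&=(\st^-)^*;(\loss^-)^*, & \{\loss,\loss^-\}^*&=\loss^*;(\loss^-)^*.
\end{align*}
So every star is a chain. Now distribute composition over union.
\end{proof}

A chain $\nu$ is \emph{light} if its only stars are copies of $\st^*$. Let $\nu_0$ be $\st^*$ if there is such a copy, and the identity otherwise. We let $\nu$ act on words containing a separator $\#$, with no step creating or touching a $\#$. If $\nu$ has $k$ edits, a \emph{seed} is a word $y=y_1\#\cdots\#y_r$ with $1\leq r\leq k+1$, $y_j\in\Sigma^*$ and $|y_1\cdots y_r|\leq 2k$. We do not count $\#$ in $\Psi(y)$.

There are finitely many seeds. Each $\nu[y]$ is regular, and it is finite if $\nu_0$ is the identity. Since an edit adds at most two blocks, each member of $\nu[y]$ has at most $4k$ blocks of states.

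\begin{lemma}\label{factor}
For $\nu$ light, $s\sim_\nu t$ iff there are a seed $y$ and factorizations
\[
s=u_0y_1u_1\cdots y_ru_r,\qquad t=u'_0y'_1u'_1\cdots y'_ru'_r
\]
with $y'_1\#\cdots\#y'_r\in\nu[y]$ and $u_i\sim_{\nu_0}u'_i$ for all $i$.
\end{lemma}
\begin{proof}
From right to left, carry out the given derivation on the $y_j$, and stutter the $u_i$ at one of the $\st^*$ steps if there is one.

From left to right, follow a derivation of $t$ from $s$ while maintaining a division of $s$ into pieces and of the current word into their images. Initially each letter is an ordinary piece. A step $\st^*$ replaces each letter $a$ by a word in $a^+$, so it acts on each image separately.

An edit rewrites at most two adjacent letters. Merge the pieces whose images contain those letters, and any pieces between them, into one special piece. The pieces between have empty images and so were already special. An insertion inside an image makes that piece special, and any other insertion creates a special piece with empty source. Thus each edit adds at most one special piece, and adds at most two letters of $s$ to the special pieces.

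Take the final special pieces as the $y_j$, adding an empty one if there are none. Every edit took place within the image of one of them.
\end{proof}

\begin{lemma}\label{normal}
Given a chain $\mu$ and a regular language $N$, one can compute either a finite automaton for $\mu[N]$, or a decomposition $\mu=\mu';\ooo^*;\nu$ with $\nu$ light and a Presburger formula for $C=\Psi(\mu'[N])$. In the second case $\mu[N]=\nu[\Psi^{-1}(C)]$.
\end{lemma}
\begin{proof}
By induction on the length of the chain. Let $K$ be the image so far, which in both cases is a Parikh language by (F2), and consider the next factor. Edits and $\st^*$ are finite-state transductions and preserve both cases. The factor $\ooo^*$ leads to the second case. We show that every other factor gives a regular language.

Let $X^*$ be coarse. If $\cor\in X$, then $X^*$ is a Presburger relation between lengths, so $X^*[K]$ is regular. Otherwise $X^*$ is a Presburger relation between letter counts, acting on each count independently. Among vectors of a fixed support, $\Psi(X^*[K])$ is upward closed if $X$ contains $\st$ or $\loss^-$, and downward closed if it contains $\st^-$ or $\loss$. So it is a threshold set, and $X^*[K]$ is regular.

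For $(\loss^-)^*$, keep choosing words of $K$ that contain no previously chosen word as a scattered subword. By (F2) we can tell whether one remains, and by Higman's lemma the process stops. The chosen words have the same image as $K$.

For $(\st^-)^*$, which is a finite-state transduction, only the case $K=\nu[\Psi^{-1}(C)]$ needs work. Let $R$ consist of the words $u''_0y'_1u''_1\cdots y'_ru''_r$ obtained from the factorizations of Lemma~\ref{factor}, with $\Psi(s)\in C$, by applying $(\st^-)^*$ to each $u'_i$. Then $K\subseteq R\subseteq(\st^-)^*[K]$, so $K$ and $R$ have the same image. It suffices to show that $R$ is regular. Put $\kappa=\sum_i\beta(u''_i)$ if $\nu_0=\st^*$, and $\kappa=\sum_i\Psi(u''_i)$ otherwise. Given the $u''_i$, the possible values of $\sum_i\Psi(u_i)$ are exactly the vectors above $\kappa$ with the same support as $\kappa$. The vectors $\kappa$ for which one of these lies in $C-\Psi(y)$ form a threshold set. So a finite automaton can guess the seed and the factorization and check them.

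Finally, $\loss^*=(\st^-)^*;\loss^*$, and $\loss^*$ preserves regularity.
\end{proof}

\noindent\textit{Example:} Let $\mu=\ooo^*;\st^*;\ooo;\st^*$ and $N=(be)^*(ca)^*\{a,d,e\}^*$, for five distinct states. A word is a permutation of a member of $N$ iff it has no more $b$'s than $e$'s and no more $c$'s than $a$'s. Consider
\[
t=ba^{n_1}b\cdots ba^{n_m}b\,e^m(cd)^l,\qquad z=n_1+\dots+n_m,
\]
with all exponents positive, and run $\mu$ backward from $t$. To reach $N$, two $b$'s must merge. This requires shrinking some $a^{n_i}$ to one letter and spending the single swap on it, which leaves $l$ copies of $c$ and at most $z-n_i+1$ copies of $a$. Hence $t\notin\mu[N]$ iff every $n_i$ is at least $y=z-l+2$. For $y\geq1$, exponents with this property and sum $z$ exist iff $z\geq my$. That relation is not Presburger, so by (F2) the complement of $\mu[N]$ is not a Parikh language.

\subsection{Presentations}

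A \emph{weighted word} over a finite alphabet $\Gamma$ is a pair $(\gamma,x)$, where $\gamma\in\Gamma^*$ and $x$ gives each position $i$ a weight $x_i\in\NN$. The vector $\tot(\gamma,x)\in\NN^\Gamma$ lists the total weight on each letter.

Fix $q\geq1$ and let $\Gamma=\Sigma\times\{1,\dots,2q-1\}$. Code a block $a^l$ with $l<q$ by the \emph{short} letter $(a,l)$ with weight $0$. Code a block $a^{n+qx}$ with $q\leq n<2q$ by the \emph{long} letter $(a,n)$ with weight $x$. In this way a word $t\in\Sigma^*$ is coded by a weighted word $(\gamma,x)$. We call $\gamma$ its \emph{skeleton} and $p(t)=(\Psi(\gamma),\tot(\gamma,x))$ its \emph{profile}. Both $\Psi(t)$ and $\beta(t)$ are linear functions of $p(t)$.

A \emph{clause} is a pair $(\pi,\theta)$. Here $\pi(i_1,\dots,i_n)$ is an MSO formula over $\Gamma$ with $n\geq0$ free position variables, and $\theta(p,x_1,\dots,x_n)$ is a Presburger formula that, for each fixed $p$, is downward closed in $x_1,\dots,x_n$. A \emph{witness} for $t$ consists of a clause and a tuple of positions such that
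\[
\gamma\vDash\pi(i_1,\dots,i_n)\quad\text{and}\quad\theta(p(t),x_{i_1},\dots,x_{i_n}).
\]
A \emph{$q$-presentation} of $K\subseteq\Sigma^*$ is a finite set of clauses for which the words with a witness are exactly the members of $K$. It is \emph{stable under} a nonempty word $v$ if every witness for $t$ is a witness for $tv$, whenever $t$ is nonempty and its last state differs from the first state of $v$.

For fixed $q$, presentations can be combined to present unions, by pooling clauses, and intersections, by conjoining clauses on disjoint position variables. Both operations preserve stability.

\begin{theorem}\label{present}
Let $\mu$ be a mutation or the identity, and let $N$ be regular. One can compute a number $q_1$ and, for every multiple $q$ of $q_1$, a $q$-presentation of $\mu[N]$ that is stable under every $v$ with $Nv\subseteq N$.
\end{theorem}
\begin{proof}
By Lemma~\ref{chains} we may assume that $\mu$ is a chain. Apply Lemma~\ref{normal}. In its first case, for sufficiently divisible $q$, membership in $\mu[N]$ is a regular property of the skeleton. One clause with $n=0$ then suffices, and it is stable by (\ref{concat}).

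Suppose instead that $\mu[N]=\nu[\Psi^{-1}(C)]$. We treat the empty word by a clause of its own, so let $t$ be nonempty. The letter counts of the words that stutter to $u'$ form the box $[\beta(u'),\Psi(u')]$. So by Lemma~\ref{factor}, $t\in\mu[N]$ iff for some seed $y$ there is a factorization $t=u'_0y'_1\cdots y'_ru'_r$ with $y'_1\#\cdots\#y'_r\in\nu[y]$ and
\begin{equation}\label{box}
\begin{cases}
[\beta(t)+\delta,\ \Psi(t)-\lambda]\text{ meets }C-\Psi(y) & \text{if }\nu_0=\st^*,\\
\Psi(t)-\lambda\in C-\Psi(y) & \text{otherwise.}
\end{cases}
\end{equation}
Here $\lambda=\sum_j\Psi(y'_j)$ and $\delta=\sum_i\beta(u'_i)-\beta(t)$.

List the blocks of $t$ that overlap some $y'_j$, together with a block touching each empty $y'_j$. If $\nu$ has $k$ edits, at most $5k+1$ blocks are listed. The factorization cuts each of them into at most $2r+1$ nonempty pieces. Every unlisted block is a whole block of some $u'_i$. Thus $\lambda$ and $\delta$ depend only on how the listed blocks are cut, and $\delta$ does not depend on the lengths of the pieces.

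We make one clause for each seed and each choice of the number, the $\Gamma$-letters and the adjacencies of the listed blocks. Its formula $\pi$ describes this choice. Its formula $\theta$ says that blocks with these letters and weights can be cut so that each $y'_j$ lies in a stretch of adjacent listed blocks, $y'_1\#\cdots\#y'_r\in\nu[y]$, and (\ref{box}) holds with $\beta(t)$ and $\Psi(t)$ computed from $p$. Weights of short letters are ignored. This is a Presburger condition, because there are boundedly many pieces and $\nu[y]$ is regular.

For downward closure, choose $q_0$ such that $a^{q_0}$ and $a^{2q_0}$ are interchangeable in every $\nu[y]$, for all $a$. Let $q$ be a multiple of $q_1=2q_0(2k+3)$. A listed block of length at least $q$ has a piece of length at least $2q_0$. Shorten that piece by $q_0$, keeping $p$ fixed. This preserves $\delta$ and membership in $\nu[y]$, and does not increase $\lambda$. If $\nu_0$ is the identity then $\nu[y]$ is finite, so the piece belongs to no $y'_j$ and $\lambda$ is unchanged. In both cases (\ref{box}) still holds. Doing this $q/q_0$ times lowers a positive weight by one.

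For stability, suppose $Nv\subseteq N$. Then $C+\Psi(v)\subseteq C$ by (\ref{concat}). Appending $v$ adds $\Psi(v)$ to $\Psi(t)$ and adds $\beta(v)\leq\Psi(v)$ to $\beta(t)$. So (\ref{box}) is preserved, and so is $\pi$.
\end{proof}

\section{Weighted Words on a Budget}

A word has no witness when all its tuples of blocks are long enough. How long they must be depends on the profile, which also fixes the total length available. This section deals with constraints of that kind. Here $\Gamma$ is any finite alphabet, and a \emph{$g$-position} is a position with letter $g$.

\subsection{Systems}

We use a tuple of parameters $\xi=(m,z,d)\in\NN^\Gamma\times\NN^\Gamma\times\NN$. A \emph{rule} is a pair $(\pi,U)$, where $\pi(i_1,\dots,i_n)$ is an MSO formula with $n\geq0$ and $U(\xi,x_1,\dots,x_n)$ is Presburger and \emph{upward} closed in $x_1,\dots,x_n$. A \emph{system} is a finite set of rules. A weighted word $(\gamma,x)$ \emph{obeys} the system at $\xi$ if
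\begin{itemize}
\item $m=\Psi(\gamma)$, and $z_g=0$ whenever $m_g=0$; and
\item $U(\xi,x_{i_1},\dots,x_{i_n})$ holds for every rule and every tuple with $\gamma\vDash\pi(i_1,\dots,i_n)$.
\end{itemize}
It is a \emph{solution} at $\xi$ if moreover $\tot(\gamma,x)=z$. The \emph{spectrum} of the system is the set of values of $d$ at which there are solutions. Raising weights preserves obedience at $\xi$. So an obedient word with $\tot(\gamma,x)\leq z$ can always be turned into a solution at $\xi$.

We want to decide whether the spectrum contains a multiple of every positive integer. We will search simultaneously for two kinds of evidence, one for each answer.

For the negative answer we relax the budget. Given $k\geq1$, select for each $g$ the $k$ heaviest $g$-positions, or all of them if there are fewer. The \emph{charge} of a position $i$ is $x_i$ if it is selected and $\min(x_i,k)$ otherwise. A \emph{$k$-solution} is a word obeying the system at some $\xi$ such that $k!$ divides $d$ and, for each $g$, the charges of the $g$-positions sum to at most $z_g$. If there is no $k$-solution, then the spectrum contains no multiple of $k!$.

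For the positive answer we use words with few distinct weights. Suppose positions have colors $j\in\{1,\dots,B\}$, color $j$ carries weight $y_j$, and $n_{g,j}$ is the number of $g$-positions of color $j$. Let $Z_B$ be the set of tuples $(\xi,y,n)$ arising from such words that obey the system at $\xi$.

\begin{lemma}\label{few}
$Z_B$ is effectively Presburger, and the existence of a $k$-solution is decidable.
\end{lemma}
\begin{proof}
Given a colored word, record for each rule which tuples of colors occur on tuples satisfying $\pi$. There are finitely many records. The words with a given record form a regular language, so their vectors $n$ form a Presburger set. For them, obedience is a finite conjunction of Presburger conditions on $(\xi,y,n)$. This proves the first claim.

In a $k$-solution, raise every unselected weight that is at least $k$ to the least selected weight on the same letter. No charge changes, and at most $B=2k|\Gamma|$ distinct weights remain. For fixed $k$, the total charges are Presburger functions of $(y,n)$, by a finite case distinction on the colors of the selected positions and on the values $\min(y_j,k)$. So the second claim follows from the first.
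\end{proof}

A \emph{certificate} consists of a number $B$, a linear set $b+\sum_l\NN v_l\subseteq Z_B$, and integer polynomials $\lambda_l(T)$ with positive leading coefficients. We require that the coordinates of $b+\sum_l\lambda_l(T)v_l$, as polynomials in $T$, satisfy
\begin{equation}\label{cert}
d(0)=0\qquad\text{and}\qquad\sum_j n_{g,j}(T)\,y_j(T)\leq z_g(T)\quad\text{for all $g$ and all large $T$.}
\end{equation}
Being a certificate is decidable. A certificate yields, for every large $T$, a solution in which $T$ divides $d$. So the spectrum then contains a multiple of every positive integer.

\subsection{Zones and Gaps}

To show that one of the two searches succeeds, we need a way to reduce the number of distinct weights in a word. Write every $U$ in the system as a Boolean combination of congruences modulo a common number $M$ and inequalities
\[
\textstyle\sum_i c_ix_i+f(\xi)\geq0,
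\]
with integer coefficients and $f$ affine. Let $c\geq1$ bound all the sums $\sum_i|c_i|$, and put $Q=8(c+M)$.

Fix $\xi$ and a finite set $P$ of numbers. Consider the finitely many values $\tau=|\sum_{i\in I}c_ia_i+f(\xi)|$, for any of these inequalities, any set $I$ of its weight variables, and any $a_i\in P$. The \emph{$P$-zones} are the intervals $[\tau/Q,Q\tau]$ and the interval $[0,Q]$. The \emph{$P$-gaps} are the maximal intervals of natural numbers that meet no $P$-zone.

\begin{lemma}\label{gaps}
Fix some weight variables of $U$ at values in $P$, and let the others take values in $P$-gaps. Then the truth of $U$ depends only on which gap each of the latter lies in.
\end{lemma}
\begin{proof}
Take two assignments that put each variable in the same gap. For each gap $G$, round the least value either assignment uses in $G$ down to a multiple of $M$, and round the greatest up. Giving all variables in $G$ the lower of these numbers, or all of them the upper, produces two new assignments. They bound the original two, so by monotonicity it suffices to show that they agree on $U$.

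They agree on all congruences. Under either of them an inequality becomes
\[
\textstyle\sum_G c_Gt_G+e\geq0.
\]
Here $c_G$ and $e$ are the same for both, $\sum_G|c_G|\leq c$, the number $|e|$ is one of the values $\tau$, and $t_G$ is within a factor $2$ of a member of $G$. If all $c_G$ vanish, we are done. Otherwise let $G$ be the highest gap with $c_G\neq0$. A whole zone separates $G$ from any lower gap $G'$, so $t_{G'}\leq4t_G/Q^2$. Hence the sum has the sign of $c_G$, and its absolute value lies between $t_G/2$ and $ct_G$.

If $G$ lies above $|e|$, then $t_G/2>|e|$ and the sign of $c_G$ settles the inequality. If $G$ lies below $|e|$, then $ct_G<|e|$ and the sign of $e$ settles it.
\end{proof}

\subsection{Deciding Divisibility}

\begin{lemma}\label{compact}
If a system has a $k$-solution for every $k$, then it has a certificate.
\end{lemma}
\begin{proof}
Work in a proper elementary extension of $(\NN,+,\cdot)$, with words coded by numbers. We call standard numbers finite and the others infinite, and `finitely many' has its ordinary meaning. Write $a\ll b$ if $b$ exceeds every finite multiple of $a+1$. By elementarity there is a $k$-solution $(\gamma,x)$, at some $\xi$, with $k$ infinite. Lemma~\ref{gaps} and the Presburger descriptions of the sets $Z_B$ also hold in the extension.

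\smallskip\noindent\textit{Step 1: rounding the weights.} Call a zone \emph{crowded for $g$} if it contains infinitely many distinct weights of $g$-positions. A zone with finite endpoints is never crowded. Let $r$ bound the number of position variables in a rule.

Put $P_0=\emptyset$ and proceed through stages $s=0,\dots,r$. At stage $s$, consider the positions whose weight lies in a $P_s$-zone but in no zone of an earlier stage. \emph{Pin} such a position if some $P_s$-zone containing its weight is not crowded for its letter. Form $P_{s+1}$ by adding to $P_s$ the weights of the positions just pinned. Every $P_s$ is finite.

Define new weights $x'$ as follows. If $i$ is pinned, $x'_i=x_i$. Otherwise $x'_i$ is the least element of the lowest $P_r$-gap that contains a number $\geq x_i$. Then $x'$ is definable from finitely many parameters, so it is coded in the extension, and it takes finitely many values $y_1,\dots,y_B$.

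We claim that $(\gamma,x')$ obeys the system at $\xi$. Let $x''=\max(x,x')$, which obeys it by monotonicity. Take a rule and a tuple satisfying its formula $\pi$. There is a stage $s\leq r$ at which no entry of the tuple was pinned. Entries pinned earlier have weights in $P_s$. Entries pinned later have weights in $P_s$-gaps. For an unpinned entry $i$, the weights $x'_i$ and $x''_i$ lie in the same $P_r$-gap, and hence in the same $P_s$-gap. So Lemma~\ref{gaps} transfers $U$ from $x''$ to $x'$.

Coloring each position by its new weight, we obtain a tuple $(\xi,y,n)$ that satisfies the formula for $Z_B$.

\smallskip\noindent\textit{Step 2: finding slack.} Call a number $a$ \emph{common for $g$} if it is infinite and, for some finite $l$, infinitely many $g$-positions $i$ have $x_i\geq a/l$. Let $J_g$ be the set of colors $j$ with $y_j$ common for $g$.

Suppose the weight of a $g$-position was raised in Step 1. Then it lay in a zone crowded for $g$, and it passed through finitely many zones, each with endpoints in ratio $Q^2$. Therefore its new weight is common for $g$, and there is a single finite $l_0$ with $x'_i\leq l_0x_i$ for all $i$.

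Now let $j\notin J_g$. No $g$-position of color $j$ was raised. If $y_j$ is finite, then each such position has charge at least $y_j$. If $y_j$ is infinite, then only finitely many $g$-positions had weight at least $y_j$. In that case $n_{g,j}$ is finite, all these positions are selected, and again their charges are at least $y_j$. Put
\begin{equation}\label{slack}
z'_g=z_g-\sum_{j\notin J_g}n_{g,j}\,y_j,
\end{equation}
and note that every product in this sum has a finite factor.

Define the \emph{surplus} of a $g$-position of color $j$ to be its charge if $j\in J_g$, and its charge minus $y_j$ otherwise. Surpluses are nonnegative, and they sum to at most $z'_g$. We claim that
\begin{equation}\label{dominate}
y_j\ll z'_g\quad\text{and}\quad n_{g,j}\ll z'_g\qquad\text{for all }j\in J_g.
\end{equation}
Since $y_j$ is common and $k$ is infinite, infinitely many selected $g$-positions have charge at least $y_j/l$, for some finite $l$. All but finitely many of them have a color in $J_g$ or a finite new weight, and so have surplus at least $y_j/(2l)$. This gives $y_j\ll z'_g$. In addition, each of the $n_{g,j}$ many $g$-positions of color $j$ has surplus at least $\min(k,y_j/l_0)$, which is infinite. This gives $n_{g,j}\ll z'_g$.

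\smallskip\noindent\textit{Step 3: passing to polynomials.} Impose the following conditions on $(\xi,y,n,z')$: that $(\xi,y,n)\in Z_B$, that each coordinate which is finite in our tuple has its present value, and that (\ref{slack}) holds. Since the finite factors are fixed, this is a standard Presburger condition. So our tuple lies in one of its linear components, and equals $b+\sum_l\lambda_lv_l$ with $b$ and the $v_l$ standard and nonnegative. By absorbing terms into $b$, we may assume that every $\lambda_l$ is infinite.

Write $[v]_d$ for the $d$-coordinate of $v$. Every finite positive integer divides $d$. So $[b]_d$ is a multiple of the greatest common divisor of the $[v_l]_d$, and is zero if they all vanish. Choose standard integers $\eta_l$ with $[b]_d+\sum_l\eta_l[v_l]_d=0$. Also choose finite ranks $\rho_l\geq1$ such that $\rho_l<\rho_{l'}$ iff $\lambda_l\ll\lambda_{l'}$. Replace $\lambda_l$ by
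\[
\lambda_l(T)=\eta_l+T^{3^{\rho_l}}.
\]
Then $d(0)=0$. A finite coordinate stays constant. An infinite coordinate was within a finite factor of the largest $\lambda_l$ contributing to it, and it becomes a polynomial of degree $3^{\rho_l}$ with positive leading coefficient.

By (\ref{dominate}), for $j\in J_g$ the polynomial $z'_g(T)$ is nonconstant, and $y_j(T)$ and $n_{g,j}(T)$ each have at most a third of its degree. So $\sum_{j\in J_g}n_{g,j}(T)y_j(T)\leq z'_g(T)$ for large $T$. Equation (\ref{slack}) holds throughout the linear set, so (\ref{cert}) follows. Dropping the coordinates $z'$ leaves a certificate.
\end{proof}

\begin{theorem}\label{budget}
It is decidable whether the spectrum of a system contains a multiple of every positive integer. If it does not, one can compute a positive integer with no multiple in the spectrum.
\end{theorem}
\begin{proof}
Search in parallel for a certificate and, using Lemma~\ref{few}, for a $k$ that has no $k$-solution. By Lemma~\ref{compact}, one search succeeds. In the first case the answer is yes. In the second it is no, and we return $k!$.
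\end{proof}

\section{Optimal Monitors and Optimal Surrogates}

We now decide regularity for presented languages, and then reduce the problem on traces to finitely many instances of that one.

\subsection{Finite Words}

\begin{theorem}\label{regular}
Given a $q$-presentation of $K$, one can decide whether $K$ is regular and, if it is, compute a finite automaton for it.
\end{theorem}
\begin{proof}
For $d\geq1$, a \emph{$d$-transfer} takes two positions $i\neq j$ in the code of a word, with the same letter and with $x_i\geq2d$ and $x_j\geq d$, and moves $d$ units of weight from $i$ to $j$. It preserves the skeleton and the profile, and its inverse is a $d$-transfer. Let $D$ be the set of $d$ such that some $d$-transfer takes a word outside $K$ to a word in $K$.

We first express $D$ as a spectrum. Decorate skeletons with marks for $i$, $j$, and a clause and tuple that are to form a witness after the transfer. Each decorated letter occurs at most once, so the weight of a marked position is a coordinate of $z$. The profile of the underlying word is linear in $(m,z)$. Rules with no position variables can therefore require that
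\begin{itemize}
\item the word is a properly decorated skeleton, with no weight on short letters;
\item $d\geq1$, $x_i\geq2d$ and $x_j\geq d$; and
\item the marked clause and tuple form a witness after the transfer.
\end{itemize}
For each clause $(\pi,\theta)$ add the rule $(\pi,\neg\theta)$, ignoring decorations. These rules say that there is no witness before the transfer, and $\neg\theta$ is upward closed as required. The spectrum of this system is $D$, so we may apply Theorem~\ref{budget}.

If $K$ is regular, there is an $l$ such that $a^l$ and $a^{2l}$ are interchangeable in $K$ for all $a$. Then no multiple of $l$ is in $D$. So if $D$ contains a multiple of every positive integer, $K$ is not regular.

Otherwise we obtain a positive $d\notin D$, and $K$ is invariant under $d$-transfers. For each letter $g$, call the first $g$-position of weight at least $d$, if there is one, its \emph{reservoir}. Transfer weight into the reservoirs until all other weights are below $2d$. A finite transducer reading $t$ can output the skeleton with the reservoirs marked and all other positions labeled by their final weights. It can also emit a token of type $g$ for each unit of original weight on a $g$-position.

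The profile and the final weights of the reservoirs are linear functions of the letter counts of this output. So the existence of a witness after the transfers is a Boolean combination of regular conditions on the output and Presburger conditions on its letter counts. By (F2), both $K$ and its complement are effectively Parikh languages. They are separated by a regular language iff $K$ is regular, and (F3) decides this. If the answer is yes, we find an automaton by enumeration, since (F2) lets us test its equivalence with $K$.
\end{proof}

Recall that a word is a \emph{good} prefix for $A$ if all its infinite extensions satisfy $A$, and a \emph{bad} prefix if none do. The \emph{optimal monitor} for $A$ over $\mu$, having received $t$, outputs $\top$ if every $s$ with $s\sim_\mu t$ is good, $\bot$ if every such $s$ is bad, and $?$ otherwise. Thus it gives every verdict that is certain to be correct for the word sent.

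\begin{coro}\label{monitors}
Given a finite $S$, an LTL formula $A$ over $S$ and a mutation $\mu$, one can decide whether the optimal monitor on $\Sigma^*$ is finite-state and, if it is, construct it.
\end{coro}
\begin{proof}
The prefixes that are not good form a regular language $N$ \cite{BLS}, and the monitor outputs $\top$ exactly outside $\mu[N]$. The verdict $\bot$ is symmetric. Apply Theorems~\ref{present} and~\ref{regular} to both.
\end{proof}

\subsection{Infinite Traces}

Fix a report $E$, and choose $h_0$ as in (F4) for the LTL formulas from which $E$ is built. Let $e_0$ be an idempotent value of $h_0$, and let $\sigma$ be an infinite product of words in $h_0^{-1}(e_0)$. For each of these LTL formulas $\phi$, the language $N_\phi=\{t:t\sigma\in L(\phi)\}$ is effectively regular and does not depend on the choice of $\sigma$. Moreover $N_\phi v\subseteq N_\phi$ whenever $h_0(v)=e_0$. The language
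\[
E[e_0]=\{s: s,\sigma\vDash E\}
\]
is obtained by unions and intersections from languages $N_\phi$ and $\mu^-[N_\phi]$. So it too does not depend on $\sigma$, and Theorem~\ref{present} gives it a presentation that is stable under all of $h_0^{-1}(e_0)$. We use one $q$ for all $e_0$, chosen so that every $h_0(a^q)$ is idempotent. The skeleton of a word then determines its value under $h_0$.

Let $h$ map each word in $\Gamma^+$ to its MSO type of a sufficiently high quantifier rank. Then $h$ is a morphism onto a finite semigroup, and $h(\gamma)$ determines the first letter, the last letter and the associated value of $h_0$. It also has the following \emph{replacement property}. Suppose a tuple satisfies the formula $\pi$ of one of our clauses, and we replace a factor of the word by another with the same $h$-value. Then the entries in the old factor can be moved to positions with the same letters in the new factor so that $\pi$ remains true.

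Consider an idempotent value $e$ of $h$ whose first and last letters have different states. Let $H_e$ be the set of words whose skeletons have value $e$. These words concatenate without merging blocks, so $H_e$ is closed under concatenation and profiles add. In the graph with an edge from $f$ to $f\,h(g)$ for every value $f$ and letter $g$, the skeleton of any $w\in H_e$ labels a closed walk at $e$.

The \emph{kind} of $w$ consists of $e$, the set $J$ of edges on this walk, and the set $Z$ of letters with positive total weight in $w$. We identify a kind with the set $V$ of words that have it. There are finitely many kinds, and each is effectively regular and closed under concatenation. The set $p(V)$ is Presburger: its skeleton counts come from a regular language, and its weight totals are the vectors with support $Z$.

Let $I_V$ be the set of nonempty words whose last state differs from the first state of the words in $V$. By Ramsey's theorem, every trace with infinitely many blocks factors at block boundaries as $uv_1v_2\cdots$ with all $v_i$ in one $H_e$. After extending $u$ and grouping the factors, all $v_i$ have one kind $V$. So the trace lies in $I_VV^\omega$.

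In the next three lemmas we fix a kind $V$. Witnesses refer to the presentation of $E[e_0]$, where $e_0$ is the value of $h_0$ on $H_e$.

\begin{lemma}\label{euler}
If $w,v_1,v_2,\ldots\in V$, then $p(ww')=p(v_1\cdots v_n)$ for some $n\geq2$ and some $w'\in H_e$.
\end{lemma}
\begin{proof}
Subtract the edge counts of the walk of $w$ from those of $v_2\cdots v_n$. For large $n$, the result is positive on $J$, zero elsewhere, and balanced at every vertex. By Euler's theorem it counts the edges of a closed walk at $e$. Append the label of this walk to the skeleton of $v_1$. The resulting word has $h$-value $e$. It is a skeleton, since every edge in $J$ adds a letter whose state differs from the last state recorded at its source.

For large $n$, the weight totals of $v_1\cdots v_n$ minus those of $w$ are nonnegative, and they vanish outside $Z$. Every letter of $Z$ occurs in our skeleton, so we can distribute these totals over it to obtain $w'$.
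\end{proof}

For $u\in I_V$ and $w\in V$, say that $(u,w)$ is \emph{caught} if, for some $w'\in V$, the word $uww'$ has a witness with all positions in $uw$.

\begin{lemma}\label{caught}
Suppose $(u,w)$ is caught and $v_1,v_2,\ldots\in V$. Suppose also that every position of $w$ with a letter in $Z$ weighs at least as much as every position of $v_1$. Then, for some $n\geq2$, the word $uv_1\cdots v_n$ has a witness with all positions in $uv_1$.
\end{lemma}
\begin{proof}
Take $w'$ and the witness from the definition. By Lemma~\ref{euler}, there are $w''\in H_e$ and $n\geq2$ with $p(ww'w'')=p(v_1\cdots v_n)$. By stability, our witness is a witness for $uww'w''$. Replace $w'w''$ by $v_2\cdots v_n$ and $w$ by $v_1$. The replacement property preserves $\pi$, and the profile is unchanged. No weight in the tuple increases, since letters outside $Z$ have weight zero in both $w$ and $v_1$. So $\theta$ is preserved too.
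\end{proof}

Fix the skeleton $\gamma_V$ of some member of $V$. For $j\geq1$, let $v_{(j)}\in V$ have this skeleton, with weight $j$ at each position whose letter is in $Z$ and weight $0$ elsewhere. Define
\[
K_V=\{u\in I_V: uV^\omega\subseteq L(E)\}.
\]

\begin{lemma}\label{tails}
For $u\in I_V$, the following are equivalent:
\begin{enumerate}[(i)]
\item $u\in K_V$;
\item $uv_{(j)}^\omega\in L(E)$ for all $j$;
\item $(u,v_{(j)})$ is caught for infinitely many $j$.
\end{enumerate}
Moreover, one can compute a $q$-presentation of $K_V$.
\end{lemma}
\begin{proof}
Clearly (i) implies (ii). Assume (ii) and fix $j$. By persistence, $uv_{(j)}^k\in E[e_0]$ for some $k\geq1$. By stability, $(u,v_{(j)}^k)$ is caught. Lemma~\ref{caught}, with every $v_i$ equal to $v_{(j)}$, shows that $(u,v_{(j)})$ is caught. So (iii) holds.

Assume (iii) and let $v_1,v_2,\ldots\in V$. Choose $j$ as in (iii) that exceeds every weight in $v_1$. Lemma~\ref{caught} gives $uv_1\cdots v_n\in E[e_0]$ for some $n$, and hence $uv_1v_2\cdots\in L(E)$. So (i) holds.

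For the presentation, take each clause $(\pi,\theta)$ and each way of placing some of its variables at positions of $\gamma_V$. Form a new clause $(\pi',\theta')$ in the remaining variables. On a skeleton $\gamma$, the formula $\pi'$ says that $\gamma$ is the skeleton of a word in $I_V$ and that $\pi$ holds in $\gamma\gamma_V\gamma_V$, with the placed variables in the first copy of $\gamma_V$. The formula $\theta'$ says that for infinitely many $j$ there is $p'\in p(V)$ such that $\theta$ holds at the profile $p+p(v_{(j)})+p'$, with the placed variables weighted as in $v_{(j)}$. This is Presburger and downward closed.

By the replacement property, the second copy of $\gamma_V$ can stand in for any $w'\in V$. For a given $u$ there are only finitely many choices of clause and tuple, so if (iii) holds then one choice works for infinitely many $j$. Hence the new clauses present the set defined by (iii).
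\end{proof}

It remains to cover traces with finitely many blocks. For $a\in\Sigma$, let $K_a$ be the set of words $u$ that do not end in $a$ and satisfy $ua^\omega\in L(E)$. By persistence, the last condition holds iff $ua^k\in E[h_0(a^q)]$ for some $k\geq1$. So we can present $K_a$ by the same construction. This time we append one letter $(a,n)$ to the skeleton, for each possible $n$, and quantify existentially over its weight, which must be zero if the letter is short.

\begin{theorem}\label{main}
Given a finite set $S$ of atoms and a report $E$ over $S$:
\begin{enumerate}[(a)]
\item one can decide whether $L(E)$ is $\omega$-regular and, if it is, compute an automaton for it;
\item $E$ has a strongest LTL consequence over $S$ iff $L(E)$ is LTL-definable; and
\item one can decide whether such a consequence exists and, if it does, compute it.
\end{enumerate}
\end{theorem}
\begin{proof}
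We first show that
\begin{equation}\label{decomp}
L(E)=\bigcup_aK_a\,a^\omega\ \cup\ \bigcup_VK_V\,V^\omega.
\end{equation}
The right side is contained in the left by definition, and it contains every eventually constant trace of $L(E)$. Any other trace of $L(E)$ has the form $uv_1v_2\cdots\in I_VV^\omega$. By persistence, some $u'=uv_1\cdots v_n$ lies in $E[e_0]$. Then $u',\sigma\vDash E$ for every $\sigma\in V^\omega$, so $u'\in K_V$. This proves (\ref{decomp}).

If all the $K_a$ and $K_V$ are regular, then (\ref{decomp}) shows that $L(E)$ is $\omega$-regular. Conversely, suppose only that $L(E)$ has the same ultimately periodic traces as some $\omega$-regular language $L'$. Then we may replace $L(E)$ by $L'$ in the definition of $K_a$ and in Lemma~\ref{tails}(ii). By (F4), there are finitely many sets of the form $\{u:u\sigma\in L'\}$, and they are regular. So all the $K_a$ and $K_V$ are regular. It follows that $L(E)$ is $\omega$-regular, and then $L(E)=L'$ by (F4).

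For (a), apply Theorem~\ref{regular} to the finitely many languages $K_a$ and $K_V$. Part (b) follows from the previous paragraph and Lemma~\ref{basic}. Part (c) follows from (a), (b) and (F5).
\end{proof}

\begin{coro}\label{surrogates}
Given a finite set $S$ of atoms, an LTL formula $A$ over $S$ and any mutation $\mu$, one can decide whether $A$ has a weakest LTL $\mu$-surrogate over $S$ and, if it does, compute it.
\end{coro}
\begin{proof}
By Lemma~\ref{basic}(a), apply Theorem~\ref{main} to the report $\langle\mu^-\rangle\neg A$ and negate the result.
\end{proof}

\subsection{Nested Modals}

A mutation cannot inspect the stream between two of its steps, and Lemma~\ref{factor} depends on this. Nested modals do allow such an inspection, and a single one is enough for undecidability.

\begin{theorem}\label{nested}
It is undecidable, given a finite $S$ and LTL formulas $\chi$, $\phi$ and $\psi$ over $S$, whether
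\[
E=\chi\land\langle\st^*\rangle(\phi\land\langle\ooo^*\rangle\psi)
\]
has a strongest LTL consequence over $S$.
\end{theorem}
\begin{proof}
Take a Parikh automaton with alphabet $\Delta$, transitions $\delta_1,\dots,\delta_n$, Presburger condition $C$ and language $P$. Choose $S$ large enough to regard the letters of $\Delta$ and new letters $c_1,\dots,c_n,\$$ as distinct states. Put
\[
\enc(a_1\cdots a_m)=(a_1c_1\cdots c_n)\cdots(a_mc_1\cdots c_n)\,\$^\omega.
\]
Let $\chi$ define the set of encodings. Let $\phi$ define the traces obtained from an encoding by doubling exactly one $c_j$ in each group, in such a way that the corresponding transitions $\delta_j$ form a run on $a_1\cdots a_m$ from an initial to a final state. Both sets are first-order definable, so these formulas exist.

In a trace satisfying $\phi$, the counts of the letters other than $\$$ are an injective linear function $f$ of the transition counts. Indeed, $\delta_j$ is used as often as $c_j$ occurs, minus $m$. Apply $f$ to the linear components of $C$, and write the base and the nonzero periods of each image as alphabetically sorted words $w_0,w_1,\dots,w_l$. Each of $w_1,\dots,w_l$ contains two different letters, so $w_0w_1^*\cdots w_l^*\$^\omega$ is first-order definable. Let $\psi$ define the union of these sets.

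Now $\langle\st^*\rangle$ guesses a run, $\phi$ checks it, and $\langle\ooo^*\rangle\psi$ checks the condition $C$. Hence $L(E)=\enc(P)$. The formula $\chi$ is a consequence of $E$, and all encodings are ultimately periodic. So by Lemma~\ref{basic}, $E$ has a strongest consequence iff $\enc(P)$ is LTL-definable.

Finally, following \cite{Greibach}, take any Parikh language $P_0\subseteq\Delta_0^*$ and new letters $a,b,\natural$. Let
\[
P=P_0\,\natural\,\{a,b\}^*\ \cup\ \Delta_0^*\,\natural\,\{a^ib^i:i\geq0\}.
\]
If $P_0=\Delta_0^*$, then $\enc(P)$ is first-order definable. Otherwise $P$ is not regular, and so $\enc(P)$ is not $\omega$-regular. Since universality is undecidable by (F2), the theorem follows.
\end{proof}

\section{Conclusion}

Over a finite set of atoms, there is an algorithm that finds the best LTL formula to monitor on any EDMon channel, or reports that no best formula exists. It does the same for conclusions drawn from several channels, and by Theorem~\ref{nested} it cannot be extended to all positive formulas.

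Two questions remain. The first is the complexity of these problems, on which the termination proof in Lemma~\ref{compact} is silent. The second is what to do when no weakest surrogate exists. Every LTL surrogate can then be improved, and it would be useful to have a principled way of choosing one, perhaps by reference to a model of the sender.

\end{document}
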